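# Signed Learning Rates Restore Internal Feature Learning in Infinitely Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ResNets with two-layer blocks appear to force a choice. Scaling the branches by $1/\sqrt L$ keeps the residual stream Brownian in depth, but the first layer of each block stops learning. Scaling them by $1/L$ lets that layer learn, but removes the Brownian part. We show that this conflict comes from requiring learning rates to be positive. Keeping the standard shape, the i.i.d. initialization and the $1/\sqrt L$ scaling, we give the hidden neurons rates of order $\sqrt L$ and let about half of them perform gradient ***ascent***. The infinite-width training dynamics then converge, at rate $1/L$, to an explicit Gaussian forward–backward system with a Brownian stream and order-one internal feature learning in every block. Ascent is also ***necessary***: stability forces the limiting distribution of the rescaled rates to be symmetric about zero. In particular, a recently proposed positive $\sqrt L$ correction can diverge after one step. For every branch scaling $L^{-\alpha}$ with $1/2<\alpha<1$, where ordinary SGD has lazy blocks, signed rates reproduce the CompleteP limit exactly.

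## 1 Introduction

Scaling laws reward larger networks (Kaplan et al., 2020), provided training stays stable and keeps changing the features. For width, the maximal update parameterization ($\mu$P) achieves both (Yang & Hu, 2021). For depth, depth-$\mu$P multiplies each of the $L$ residual branches by $1/\sqrt L$ (Yang et al., 2024; Bordelon et al., 2024a). The stream then moves like a Brownian path across layers, a property that Yang et al. call maximal *feature diversity*.

This recipe runs into trouble with two-layer blocks, such as the MLP blocks of Transformers. The effect of training the first layer on its own preactivations vanishes as $L\to\infty$. The established remedies change the network. CompleteP uses the multiplier $1/L$ and gives up the Brownian stream (Dey et al., 2025; Chizat, 2025). Zhou & Bordelon (2026) retain both properties by making blocks about $L$ times narrower than the stream, a constraint they partly relax with correlated initialization.

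Yao, Wu & Gao (2025) pursued a different idea: leave the network alone and multiply the first-layer learning rate by $\sqrt L$. This leads to the question studied here. *Can learning rates alone give a standard deep ResNet stability, feature diversity and internal feature learning at once?* They can, and the rates must take both signs. Our contributions are the following.

- **Positive rates fail.** A descending neuron moves the output toward the label, and these movements add up across blocks. With the $\sqrt L$ correction, a softplus network has output $\Omega(\sqrt L)$ after one step (Proposition 2).

- **Balanced signed rates have a depth limit.** An ascending neuron learns the same features, in law, as a descending one, but has the opposite mean effect on the stream. We prove a quantitative limit theorem whenever the two populations nearly match, with no nondegeneracy assumption (Theorem 1).

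- **Diversity and internal learning coexist.** A two-speed rule achieves both and transfers hyperparameters across depth. Depth-$\mu$P and CompleteP are special cases of it (Theorem 2).

- **Half of the fast neurons must ascend.** Stability forces mirror symmetry of the rates. For a fixed finite set of speeds under $1/\sqrt L$ scaling, the permitted imbalance is exactly $O(L^{-1/2})$ (Theorem 3).

## 2 Preliminaries

**ResNets with two-layer blocks.** For $\boldsymbol x\in\mathbb R^d$, $d\ge2$, let
$$
f=\tfrac1n\boldsymbol v^\top\boldsymbol h_L,\quad
\boldsymbol h_\ell=\boldsymbol h_{\ell-1}+\tfrac{\beta}{\sqrt n}\boldsymbol W_{\ell,2}\phi(\boldsymbol z_\ell),\quad
\boldsymbol z_\ell=\tfrac1{\sqrt n}\boldsymbol W_{\ell,1}\boldsymbol h_{\ell-1},\quad
\boldsymbol h_0=\tfrac1{\sqrt d}\boldsymbol U\boldsymbol x. \tag{1}
$$
The block matrices are $n\times n$, and all parameters start i.i.d. $\mathcal N(0,1)$. We write $\boldsymbol g_\ell=n\,\partial f/\partial\boldsymbol h_\ell$ and
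$$T=L\beta^2,\qquad \Lambda=L\beta .$$

**Neuron-wise learning rates.** Fix $\eta,\lambda\ge0$. The rate for $\boldsymbol U$ and $\boldsymbol v$ is $n\eta$. Each hidden neuron $j$ has a *speed* $s_j\in\mathbb R$, and its rates are
$$
n(\eta+s_j/\beta)\ \text{ for row } j \text{ of }\boldsymbol W_{\ell,1},\qquad
n(\eta+\lambda s_j/\beta)\ \text{ for column } j\text{ of }\boldsymbol W_{\ell,2}. \tag{2}
$$
In every block the speeds have the same empirical law $\pi$, which has finite support and rational weights. The width tends to infinity along multiples of their common denominator. We call $(L,\beta,\pi)$ a *configuration* and write $\pi(F)=\int F\,d\pi$.

Depth-$\mu$P is $\beta=\sqrt{T/L}$, $s=0$. CompleteP is $\beta=1/L$, $\lambda=1$, $s=\gamma>0$. The correction in Eq. (8) of Yao et al. is $\beta=L^{-1/2}$, $\lambda=0$, $s=\eta(1-\beta)$.

**Training.** A *task* consists of samples $(\boldsymbol x^k,y^k)_{k=0}^K$, a loss $\mathcal L$, and real weights $c_{ki}$ with $c_{ki}=0$ for $i\ge k$. Superscripts index training steps. With $\boldsymbol\eta$ the vector of rates and $f^i=f(\boldsymbol x^i;\boldsymbol\theta^i)$,
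$$
\boldsymbol\theta^k=\boldsymbol\theta^0-\sum_{i<k}D_{ki}\,\boldsymbol\eta\odot\nabla f^i,\qquad D_{ki}=c_{ki}\mathcal L'(f^i,y^i).
$$
Online SGD has $c_{ki}=1$ for $i<k$. Other choices give minibatches, momentum, schedules and test points. Put $X_{ki}=\langle\boldsymbol x^k,\boldsymbol x^i\rangle/d$.

**Assumption 1** (in force throughout). *The activation $\phi$ is smooth and nonconstant, with bounded derivatives of every order $\ge1$. The derivative $\mathcal L'$ is Lipschitz in $f$.*

**Stability and internal feature learning.** We let $n\to\infty$ first, as Yao et al. do. Let $h_\ell=(h^k_\ell)_{k\le K}$ be a typical coordinate of the stream in this limit. A sequence of configurations with $L\to\infty$ is *stable* if, on every task, the limiting outputs are bounded and
$$\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \max_{|\ell-r|\le\delta L}\mathbb E|h_\ell-h_r|^2=0 .$$
Internal feature learning is measured against their frozen-weight baseline:
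$$\Delta^k_\ell=\lim_{n\to\infty}\tfrac1n\big|\boldsymbol z^k_\ell-\tfrac1{\sqrt n}\boldsymbol W^0_{\ell,1}\boldsymbol h^k_{\ell-1}\big|^2 .$$

## 3 The Infinite-Width Limit and the Failure of Positive Rates

### 3.1 Neurons, Stream and Mirror Symmetry

We first describe one neuron. Let $Y=(D,H,G,R,S)$ consist of matrices indexed by $0,\dots,K$. Here $H,G$ are positive semidefinite, $D,R$ are strictly lower triangular, and $S$ is lower triangular. Set $\sigma_1=s+\eta\beta$ and $\sigma_2=\lambda s+\eta\beta$. For independent $\xi\sim\mathcal N(0,H)$ and $\zeta\sim\mathcal N(0,G)$, define
$$
\begin{aligned}
z&=\xi+(\beta R-\sigma_1D\odot H)\psi, &\varphi&=\phi(z),\\
p&=\zeta+(\beta S-\sigma_2D\odot G)\varphi, &\psi&=\phi'(z)\odot p .
\end{aligned} \tag{3}
$$
These equations are explicit in the order $z^0,p^0,z^1,\dots$. They define four matrix functions of $(s,\beta;Y)$:
$$
\Phi=\mathbb E\varphi\varphi^\top,\quad \Psi=\mathbb E\psi\psi^\top,\quad
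a=\mathbb E\,\partial_\zeta\varphi-\sigma_2D\odot\Phi,\quad
b=\mathbb E\,\partial_\xi\psi-\sigma_1D\odot\Psi .
$$

**Proposition 1.** *As $n\to\infty$, the outputs converge almost surely to $f^k=\mathbb E[g^k_Lh^k_L]$, where*
$$
\begin{aligned}
h_0&=\hat h-\eta(D\odot X)g_0, & h_\ell&=h_{\ell-1}+\tfrac1LA_\ell g_\ell+w_\ell,\\
g_L&=v\mathbf 1-\eta Dh_L, & g_{\ell-1}&=g_\ell+\tfrac1LB_\ell h_{\ell-1}+\tilde w_\ell .
\end{aligned} \tag{4}
$$
*The inputs $\hat h,v,w_\ell,\tilde w_\ell$ are independent centered Gaussians with covariances $X,1,M_\ell/L,N_\ell/L$. The coefficients are*
$$
(A_\ell,B_\ell,M_\ell,N_\ell)=\big(\Lambda\pi(a),\ \Lambda\pi(b),\ T\pi(\Phi),\ T\pi(\Psi)\big), \tag{5}
$$
*evaluated at $\beta$ and $Y_\ell=(D,H_\ell,G_\ell,R_\ell,S_\ell)$, where $D$ is formed from the limiting outputs and*
$$
H_\ell=\mathbb Eh_{\ell-1}h_{\ell-1}^\top,\quad G_\ell=\mathbb Eg_\ell g_\ell^\top,\quad
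R_\ell=\partial h_{\ell-1}/\partial\tilde w_\ell,\quad S_\ell=\partial g_\ell/\partial w_\ell .
$$
*The derivatives are those of the linear system (4) with its coefficients held fixed. A neuron of speed $s$ in block $\ell$ has the limiting law (3) with $Y=Y_\ell$.*

The factor $\Lambda$ in (5) is the source of instability, since it equals $\sqrt{TL}$ under depth-$\mu$P scaling. The following symmetry can cancel it.

**Lemma 1** (Mirror symmetry). *For fixed $Y$, the map $(s,\beta)\mapsto(-s,-\beta)$ preserves the law of $z$, preserves $\Phi$ and $\Psi$, and changes the signs of $a$ and $b$.*

*Proof.* Negating $(s,\beta,\zeta)$ in (3) sends $(z,p,\varphi,\psi)$ to $(z,-p,\varphi,-\psi)$. Hence it negates $\partial_\zeta\varphi$ and $\partial_\xi\psi$, as well as $\sigma_1,\sigma_2$. The law of $\zeta$ is symmetric. ∎

In terms of weights, an ascending neuron with outgoing vector $-\boldsymbol u$ updates its incoming weights just as a descending neuron with outgoing vector $\boldsymbol u$ does. The two compute the same feature and write it with opposite signs. Independent neurons are paired only in law, so their mean effects cancel and their Gaussian contributions remain.

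### 3.2 Positive Rates Cannot Repair the Collapse

**Proposition 2.** *Let $\phi$ be softplus and let all speeds be nonnegative. Take one SGD step on $\frac12(f-y)^2$ at a sample with $|\boldsymbol x|^2=d$ and $y>0$. The new limiting output at that sample satisfies*
$$f^1\ \ge\ \tfrac{y}{32}\,\Lambda\int s\,d\pi .$$
*In particular, the correction of Yao et al. gives $f^1\ge\eta y(\sqrt L-1)/32$.*

So with positive rates and a bounded output, only an $O(L^{-1/2})$ fraction of the neurons in a depth-$\mu$P network can have speed of order one.

**Remark 1.** The responses $R,S$ record the reuse of weights in backpropagation. The Neural Feature Dynamics (NFD) of Yao et al. omits such terms on the grounds that they vanish at infinite depth. Appendix F shows that they survive even in their one-layer model. We therefore keep them and do not use their limit theorem.

## 4 Feature Learning Dynamics in the Infinite-Depth Limit

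Let $\check\pi$ be the image of $\pi$ under $s\mapsto-s$, and let $W_1$ be the Wasserstein distance.

**Definition 1.** *A configuration is **$\Gamma$-balanced** if $T\le\Gamma$, all speeds lie in $[-\Gamma,\Gamma]$, and $\Lambda W_1(\pi,\check\pi)\le\Gamma$.*

For an odd Lipschitz function $F$, possibly Hilbert-space valued, balance gives
$$\|\Lambda\pi(F)\|=\tfrac\Lambda2\|\pi(F)-\check\pi(F)\|\le\Gamma\operatorname{Lip}(F). \tag{6}$$

The depth limit depends on the *triple* $\mathsf t=(T,\mu,\nu)$ of a configuration, where $\mu=\pi$ is tested on even functions and $\nu=\Lambda\pi$ on odd ones. In a general triple, $\mu$ is a probability measure and $\nu$ is a linear functional on odd $C^1$ functions with $|\nu(F)|\le\Gamma\operatorname{Lip}(F)$. Put
$$
\operatorname{dist}(\mathsf t,\mathsf t')=|T-T'|+\sup_{F\text{ even}}|\mu(F)-\mu'(F)|+\sup_{F\text{ odd}}|\nu(F)-\nu'(F)|,
$$
with suprema over the unit ball of $C^2[-\Gamma,\Gamma]$. By Banach–Alaoglu and Arzelà–Ascoli, the triples of any $\Gamma$-balanced sequence have a convergent subsequence.

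**Definition 2** (Signed NFD). *The signed NFD of a triple is the system, for $t\in[0,1]$,*
$$
\begin{aligned}
h_t&=\hat h-\eta(D\odot X)g_0+\int_0^t(A_ug_u\,du+dw_u),\\
g_t&=v\mathbf 1-\eta Dh_1+\int_t^1(B_uh_u\,du+d\tilde w_u),
\end{aligned} \tag{7}
$$
*with outputs $f^k=\mathbb E[g_1^kh_1^k]$ and $D_{ki}=c_{ki}\mathcal L'(f^i,y^i)$. The Brownian motions $w,\tilde w$ have covariance rates $M_t,N_t$ and are independent of each other and of $\hat h,v$. The coefficients are*
$$
A_t=\nu(a)+T\mu(\partial_\beta a),\quad B_t=\nu(b)+T\mu(\partial_\beta b),\quad M_t=T\mu(\Phi),\quad N_t=T\mu(\Psi), \tag{8}
$$
*evaluated at $\beta=0$ and $Y_t=(D,H_t,G_t,R_t,S_t)$. Here $H_t,G_t$ are the covariances of $h_t,g_t$. The matrix $R_t$ is the response of $h_t$ in (7) to a unit impulse of $d\tilde w$ at $t$, acting on $g_u$ for $u\le t$. Likewise, $S_t$ is the response of $g_t$ to a unit impulse of $dw$ at $t$, acting on $h_u$ for $u\ge t$.*

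Since $A,D$ are strictly lower triangular and $B$ is lower triangular, (7) is solved pathwise in the order $h^0,g^0,h^1,\dots$. No anticipating stochastic integral occurs. We view a depth-$L$ sequence $Y_\ell$ as a step function of $t$, with $\ell=\max(1,\lceil tL\rceil)$.

**Theorem 1.** *Fix a task, $\Gamma>0$ and $\eta,\lambda\in[0,\Gamma]$. There is a constant $C$, depending only on the task, $\phi$ and $\Gamma$, with the following properties.*

*(a) In every $\Gamma$-balanced configuration, the outputs and all entries of $Y_\ell,A_\ell,B_\ell,M_\ell,N_\ell$ are bounded by $C$, and*
$$\mathbb E|h_\ell-h_r|^2+\mathbb E|g_\ell-g_r|^2\le C|\ell-r|/L,\qquad \Delta^k_\ell\le C\big(\pi(s^2)+1/L\big).$$

*(b) Any two $\Gamma$-balanced configurations satisfy*
$$|f-f'|+\sup_t|Y_t-Y'_t|\le C\big(1/L+1/L'+\operatorname{dist}(\mathsf t,\mathsf t')\big).$$

*(c) Suppose the triples $\mathsf t_L$ of a $\Gamma$-balanced sequence converge to $\mathsf t$. Then the signed NFD of $\mathsf t$ has a unique solution with bounded measurable coefficients. The depth-$L$ outputs and paths $Y$ are uniformly within $C(1/L+\operatorname{dist}(\mathsf t_L,\mathsf t))$ of it.*

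The main difficulty is (a). After cancellation, direct estimates on the forward coefficients are quadratic in the unknowns and do not exclude blow-up at finite $t$. We obtain linear estimates by measuring the responses with the covariance of the noise and applying Bessel's inequality across layers.

## 5 Internal Feature Learning in Two-Layer Residual Blocks

### 5.1 The Mirrored Rule

Given $\gamma>0$ and $\kappa\ge0$, the **mirrored rule** is
$$
\pi=\tfrac{1+\epsilon}2\,\delta_\gamma+\tfrac{1-\epsilon}2\,\delta_{-\gamma},\qquad \epsilon\in[0,1]\cap\mathbb Q,\quad |\Lambda\epsilon-\kappa|\le1/L .
$$
It is defined whenever $\Lambda\ge\kappa$. For $\epsilon=\kappa=\lambda=0$ and $\beta=L^{-1/2}$, it is the $\sqrt L$ correction with alternating signs:
$$
\textbf{First layer: }\ n\big(\eta+(-1)^j\gamma\sqrt L\big),\qquad \textbf{Second layer: }\ n\eta .
$$
Setting $\gamma=0$ gives depth-$\mu$P, and setting $\beta=1/L$, $\epsilon=\kappa=\lambda=1$ gives CompleteP.

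**Theorem 2.** *Use the mirrored rule on any task.*

*(a) **Depth limit.** Let $\beta=\sqrt{T/L}$ with $T>0$ fixed. Training is stable and converges at rate $1/L$ to the signed NFD with $\mu=\frac12(\delta_\gamma+\delta_{-\gamma})$ and $\nu(F)=\kappa F(\gamma)$. The rate is uniform over bounded sets of $(\gamma,\kappa,\eta,\lambda)$.*

*(b) **Diversity and internal learning.** In the setting of (a), suppose $\phi>0$, as for softplus or the sigmoid. There is $c>0$, independent of $L$, such that at every step $k\le K$,*
$$c\,|\ell-r|/L\le\mathbb E|h^k_\ell-h^k_r|^2\le C|\ell-r|/L\qquad\text{whenever }|\ell-r|\le cL .$$
*If $D_{10}\ne0$ and $X_{10}>0$, then also $\Delta_\ell^1\ge c$ in every block.*

*(c) **Recovery of CompleteP.** Let $\kappa=\lambda=1$ and $1/L\le\beta\le L^{-1/2}$. The outputs and the matrices $Y_\ell$ are within $CL\beta^2$ of those of ordinary SGD under CompleteP at the same depth. In particular, every scaling $\beta=L^{-\alpha}$ with $1/2<\alpha\le1$ has exactly the CompleteP limit.*

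The uniformity in (a) gives hyperparameter transfer. A choice that minimizes the step-$K$ loss over a bounded set at depth $L$ is $O(1/L)$-optimal at every greater depth.

The Brownian motion in this limit is itself learned. For softplus, under the conditions of (b), strict convexity of $\phi^2$ gives at every depth
$$
M_{t,11}=T\,\mathbb E\,\phi\big(\xi^1+\gamma D_{10}H_{t,10}\,\phi'(\xi^0)\zeta^0\big)^2>T\,\mathbb E\,\phi(\xi^1)^2 .
$$
The right side is the variance that an untrained first layer would produce from the same stream.

### 5.2 Ascent Is Necessary

For independent standard Gaussians $\xi,\zeta,Z$ and $r\ge0$, put
$$
\Theta_r(c)=\mathbb E\big[\phi'(\xi)\phi'(z)+\lambda\phi(\xi)\phi(z)\big],\qquad z=\xi+\sqrt rZ+c\,\phi'(\xi)\zeta .
$$

**Theorem 3.** *Consider configurations $(L,\beta_L,\pi_L)$ with $T$ bounded, speeds in $[-\Gamma,\Gamma]$ and $\Lambda\to\infty$. In (b) and (c), assume that $\Theta_0$ is nonconstant. This holds for softplus and $\tanh$, for every $\lambda\ge0$.*

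*(a) If the sequence is stable and the speeds are nonnegative, then $\pi_L\to\delta_0$.*

*(b) If the sequence is stable, every weak limit point of $\pi_L$ is symmetric about zero. Conversely, every symmetric law on $[-\Gamma,\Gamma]$ is the limit of a stable sequence.*

*(c) If the speeds lie in a fixed finite set, the sequence is stable if and only if*
$$\pi_L(\{s\})-\pi_L(\{-s\})=O(1/\Lambda)\quad\text{for every }s .$$

## 6 Conclusions

A standard ResNet with two-layer blocks can be stable, keep a Brownian stream and learn internal features in every block. Within the rate family (2), this requires fast descending neurons to be matched by ascending ones. The $1/L$ scaling is therefore not needed for internal feature learning once signed rates are allowed.

Our results concern smooth activations, a fixed number of SGD-type steps, and the width-then-depth limit. They do not cover Adam or attention. For $T>0$ we do not prove that the signed dynamics decrease the loss monotonically, although Theorem 2(c) places them within $O(T)$ of ordinary SGD under CompleteP. Whether the learned Brownian component helps on practical tasks remains to be tested.

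## A Useful Mathematical Results

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable.

**Lemma 2** (Master Theorem; Yang, 2020; Yang & Hu, 2021, Theorem 7.4). *Consider a fixed program that starts from vectors in $\mathbb R^{n'}$ with i.i.d. jointly Gaussian coordinates and from independent matrices $W$ with i.i.d. $\mathcal N(0,\varsigma^2/n')$ entries. It may multiply by $W$ or $W^\top$, apply coordinatewise pseudo-Lipschitz maps of earlier vectors and scalars, and take coordinate averages of such maps.*

*Assign to each vector $x$ a random variable $Z^x$. Maps act on these variables, averages become expectations, and*
$$Z^{Wx}=\hat Z^{Wx}+\varsigma^2\sum_yZ^y\,\mathbb E\big[\partial Z^x/\partial\hat Z^{W^\top y}\big].$$
*The sum runs over earlier products $W^\top y$, and derivatives are formal, with scalars held fixed. The $\hat Z$ are centered Gaussians with $\mathbb E\hat Z^{Wx}\hat Z^{Wx'}=\varsigma^2\mathbb EZ^xZ^{x'}$. The same rules hold with $W$ and $W^\top$ exchanged. The families belonging to different matrices, to $W$ and $W^\top$, and to the initial vectors are independent. Then every average converges almost surely to its assigned value as $n'\to\infty$.*

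**Lemma 3.** *Let $F$ be smooth with polynomially bounded derivatives.*

*(i) The map $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}F$ is Lipschitz on bounded sets of positive semidefinite matrices.*

*(ii) Let $\xi,\zeta$ be independent centered Gaussian vectors, and let $g$ be centered with the same covariance $G$ as $\zeta$. Then $\mathcal IF:=\sum_i\mathbb E[\partial_{\zeta^i}F(\xi,\zeta)]\,g^i$ satisfies $\|\mathcal IF\|\le\|F\|$.*

*Proof.* (i) Along the segment from $\Sigma$ to $\Sigma'$, the derivative is $\frac12\sum_{ij}(\Sigma'-\Sigma)_{ij}\mathbb E\,\partial_{ij}F$.

(ii) Put $\alpha=\mathbb E\nabla_\zeta F$. Gaussian integration by parts gives $G\alpha=\mathbb E[F\zeta]$. Hence $\|\mathcal IF\|^2=\alpha^\top G\alpha=\mathbb E[F\,\alpha^\top\zeta]\le\|F\|\,\|\mathcal IF\|$. Neither argument inverts a covariance. ∎

## B The Infinite-Width Limit: Proof of Proposition 1

Write $\langle\boldsymbol a,\boldsymbol b\rangle_n=\boldsymbol a^\top\boldsymbol b/n$, and let $\boldsymbol V_1,\boldsymbol V_2$ be the initial matrices of block $\ell$ divided by $\sqrt n$. Put $\boldsymbol p=\boldsymbol W_{\ell,2}^\top\boldsymbol g_\ell/\sqrt n$, $\boldsymbol\varphi=\phi(\boldsymbol z)$ and $\boldsymbol\psi=\phi'(\boldsymbol z)\odot\boldsymbol p$. The gradients of $f$ in the two matrices are $\beta n^{-3/2}\boldsymbol\psi\boldsymbol h_{\ell-1}^\top$ and $\beta n^{-3/2}\boldsymbol g_\ell\boldsymbol\varphi^\top$. The rates (2) equal $n\sigma_1/\beta$ and $n\sigma_2/\beta$. Substituting the updates gives
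$$
\begin{aligned}
\boldsymbol z^k&=\boldsymbol V_1\boldsymbol h^k_{\ell-1}-\textstyle\sum_{i}D_{ki}\langle\boldsymbol h^i_{\ell-1},\boldsymbol h^k_{\ell-1}\rangle_n\,\boldsymbol\sigma_1\odot\boldsymbol\psi^i,\\
\boldsymbol p^k&=\boldsymbol V_2^\top\boldsymbol g^k_\ell-\textstyle\sum_{i}D_{ki}\langle\boldsymbol g^i_\ell,\boldsymbol g^k_\ell\rangle_n\,\boldsymbol\sigma_2\odot\boldsymbol\varphi^i,\\
\boldsymbol h^k_\ell&=\boldsymbol h^k_{\ell-1}+\beta\boldsymbol V_2\boldsymbol\varphi^k-\beta\textstyle\sum_{i}D_{ki}\langle\boldsymbol\sigma_2\odot\boldsymbol\varphi^i,\boldsymbol\varphi^k\rangle_n\,\boldsymbol g^i_\ell,\\
\boldsymbol g^k_{\ell-1}&=\boldsymbol g^k_\ell+\beta\boldsymbol V_1^\top\boldsymbol\psi^k-\beta\textstyle\sum_{i}D_{ki}\langle\boldsymbol\sigma_1\odot\boldsymbol\psi^i,\boldsymbol\psi^k\rangle_n\,\boldsymbol h^i_{\ell-1}.
\end{aligned} \tag{9}
$$
The updates of $\boldsymbol U$ and $\boldsymbol v$ give the boundary conditions in (4).

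Let $m$ be the common denominator of $\pi$. Split each vector into $m$ equal pieces, with constant speed on each hidden piece, and split each matrix into $m^2$ square pieces. Then (9) is a program as in Lemma 2, with $n'=n/m$ and $\varsigma^2=1/m$. By induction, all stream pieces satisfy the same limiting equations. Summing over pieces, the four matrix products have the limits
$$
\begin{aligned}
\boldsymbol V_1\boldsymbol h_{\ell-1}&\to\xi+\beta R_\ell\psi, &\qquad \beta\boldsymbol V_2\boldsymbol\varphi&\to w_\ell+\beta\,\pi(\mathbb E\partial_\zeta\varphi)\,g_\ell,\\
\boldsymbol V_2^\top\boldsymbol g_\ell&\to\zeta+\beta S_\ell\varphi, & \beta\boldsymbol V_1^\top\boldsymbol\psi&\to\tilde w_\ell+\beta\,\pi(\mathbb E\partial_\xi\psi)\,h_{\ell-1}.
\end{aligned}
$$
The Gaussian parts $\xi,\zeta,w_\ell,\tilde w_\ell$ are independent, with covariances $H_\ell$, $G_\ell$, $\beta^2\pi(\Phi)$ and $\beta^2\pi(\Psi)$. The factors $\beta$ in the left column arise because $w_\ell,\tilde w_\ell$ are $\beta$ times the corresponding sums of $\hat Z$ variables. Inserting these limits in (9) gives (3)–(5). ∎

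The first line of (9) also yields
$$\Delta^k_\ell=\pi\Big(\sigma_1^2\,\big\|\textstyle\sum_{i<k}D_{ki}H_{\ell,ki}\psi^i\big\|^2\Big). \tag{10}$$

## C Depth Convergence: Proof of Theorem 1

### C.1 Causal Structure

Order the *stages* as forward $0$, backward $0$, forward $1$, and so on. Forward stage $k$ contains $h^k,z^k,\varphi^k$ and the entries $(k,i)$, $i\le k$, of $H,R,A,M$. Backward stage $k$ contains $g^k,p^k,\psi^k$ and those entries of $G,S,B,N$. Row $k$ of $D$ is determined by the stages before forward stage $k$.

By (3), each entry of $a,b,\Phi,\Psi$ involves only its own stage and earlier ones. The solutions of (3) are smooth in all arguments, with polynomially bounded derivatives. Lemma 3(i) therefore gives the following regularity property.

**(R)** *The functions $a,b,\Phi,\Psi$ and all their derivatives in $(s,\beta)$ are bounded and Lipschitz on bounded sets of $(s,\beta,Y)$.*

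For given $D$ and coefficient paths $\mathcal A=(A,B,M,N)$, let $\mathcal S_t(D,\mathcal A)$ be the tuple $(f,H_t,G_t,R_t,S_t)$ computed from the linear system (7).

**Lemma 4.** *On bounded sets of $(D,\mathcal A)$ the following hold.*

*(i) Perturb rows $\le k$ of $D$ and the coefficients of earlier stages by at most $e$, and the coefficients of forward stage $k$ by at most $e(u)$ at time $u$. Then the entries of $H_t,R_t$ in that stage change by at most $C(e+\int_0^te(u)\,du)$. The same bound with $t=1$ holds for $f^k$. For a backward stage, the analogous bound holds for $G_t,S_t$ with $\int_t^1$.*

*(ii) For depth-$L$ step coefficients, the tuple computed from (4) is within $C/L$ of $\mathcal S_t(D,\mathcal A)$.*

*Proof.* Substitute the two equations of (7) into each other repeatedly. Each substitution lowers the stage, so the process ends after at most $2K+2$ rounds. Now take covariances or impulse responses. Every entry of $\mathcal S_t$ becomes a finite sum of terms
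$$
\text{(polynomial in }D)\times\int_{[0,1]^j}\mathbf 1_O(u_1,\dots,u_j,t)\prod_{i=1}^j\alpha_i(u_i)\,du .
$$
Each $\alpha_i$ is an entry of $\mathcal A$, and $O$ is a set of order relations among $u_1,\dots,u_j,t$.

In an entry of $H_t$ or $R_t$, no factor belongs to a later stage. A factor from the same stage comes from the first integral in (7), so it has $u_i<t$. For $G_t,S_t$ it has $u_i>t$. Changing one factor at a time proves (i).

The same substitutions in (4) give the same terms, with the order relations imposed strictly on block indices. The two indicators agree unless two of $u_1,\dots,u_j,t$ lie in one block. That set has measure at most $(j+1)^2/L$, which proves (ii). ∎

### C.2 Uniform Bounds

We prove (a) by induction on the stage. Assume that all quantities of earlier stages are bounded. By the expansion above, the earlier stream variables have bounded second moments and bounded derivatives in each input. By (3), the earlier neuron variables and their derivatives in $(s,\beta,\xi,\zeta)$ have bounded moments. Rows $\le k$ of $D$ are bounded.

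**Forward stage $k$: the stream.** Define
$$
x_\ell=1+\|h^k_{\ell-1}\|,\qquad u_\ell=(A_\ell g_\ell)^k,\qquad
\rho_\ell^2=(R_\ell N_\ell R_\ell^\top)_{kk}=T\pi\big(\|(R_\ell\psi)^k\|^2\big).
$$
Fix $\ell$ and freeze $Y=Y_\ell$. Subscripts $\beta$ and $0$ will indicate the value of $\beta$ used in (3). We have $|H_{ki}|\le Cx_\ell$ for $i<k$, and
$$
z^k_\beta-z^k_0=\beta\big((R-\eta D\odot H)\psi_\beta\big)^k-s\big((D\odot H)(\psi_\beta-\psi_0)\big)^k. \tag{11}
$$
Only the earlier variables $\psi^i$, $i<k$, occur here. Consequently
$$
\|z^k_0\|+\|\partial_sz^k_0\|\le Cx_\ell,\qquad \|z^k_\beta-z^k_0\|\le\beta\big(Cx_\ell+\|(R\psi_\beta)^k\|\big).
$$
Now $u_\ell=\Lambda\pi(J(\cdot,\beta))$, where
$$
J(s,\beta)=\sum_{i<k}a_{ki}g^i_\ell=\mathcal I\varphi^k-\sigma_2\sum_{i<k}D_{ki}\,\mathbb E[\varphi^k\varphi^i]\,g^i_\ell .
$$
The linear contraction $\mathcal I$ of Lemma 3(ii) does not depend on $(s,\beta)$, and $\phi$ is Lipschitz. So $J(\cdot,0)$ is $Cx_\ell$-Lipschitz into $L^2$, and
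$$\|J(s,\beta)-J(s,0)\|\le C\beta\big(x_\ell+\|(R\psi_\beta)^k\|\big).$$
By Lemma 1, $J(\cdot,0)$ is odd. Using (6), $\Lambda\beta=T$ and Cauchy–Schwarz, we get $\|u_\ell\|\le C(x_\ell+\rho_\ell)$. The bounds on $z^k$ also control $M_{\ell,kk}=T\pi(\|\varphi^k_\beta\|^2)$. Thus
$$e_\ell:=\|u_\ell\|^2+M_{\ell,kk}\le C(x_\ell^2+\rho_\ell^2). \tag{12}$$

To close this estimate, take $q>0$ and write $[e]=\frac1L\sum_\ell\exp(-q\ell/L)\,e_\ell$. From
$$h^k_{\ell-1}=h^k_0+\sum_{r<\ell}\big(u_r/L+w^k_r\big)$$
and $\|h_0^k\|\le C$, we obtain
$$x_\ell^2\le C+\frac CL\sum_{r<\ell}e_r,\qquad\text{hence}\qquad [x^2]\le C+\frac Cq[e]. \tag{13}$$

For a linear form $U$ in the Gaussian inputs, let $\partial_\ell U=\partial U/\partial\tilde w_\ell$ and $|U|_\ell^2=(\partial_\ell U)N_\ell(\partial_\ell U)^\top$. Independence of the inputs gives Bessel's inequality
$$\tfrac1L\textstyle\sum_\ell|U|_\ell^2\le\|U\|^2 .$$
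Moreover $\rho_\ell=|h^k_{\ell-1}|_\ell\le|h^k_0|_\ell+\frac1L\sum_{r<\ell}|u_r|_\ell$. By Cauchy–Schwarz,
$$
\Big(\frac1L\sum_{r<\ell}|u_r|_\ell\Big)^2\le\frac{\exp(q\ell/L)}q\cdot\frac1L\sum_r\exp(-qr/L)\,|u_r|_\ell^2 .
$$
Multiply by $\exp(-q\ell/L)$, average over $\ell$, and apply Bessel's inequality to $h^k_0$ and to each $u_r$. This gives
$$[\rho^2]\le2\|h^k_0\|^2+\tfrac2q[e]. \tag{14}$$

Combining (12)–(14) gives $[e]\le C+(C/q)[e]$, with $C$ independent of $q$ and $L$. Since $[e]$ is finite, the choice $q=2C$ bounds it, and hence bounds $\frac1L\sum_\ell e_\ell$. The first inequality in (13), which also holds for $\ell=L+1$, now bounds every $\|h^k_\ell\|$. So $f^k$ and the current entries of $H$ are bounded.

**Forward stage $k$: the coefficients.** Row $k$ of $a(\cdot,0)$ does not involve $R$. By (R) and (6), row $k$ of $\Lambda\pi(a(\cdot,0))$ is now bounded. Let $r_\ell=1+|R_{\ell,k\cdot}|$. By (11), both $z^k_\beta-z^k_0$ and its $\zeta$-gradient have norm at most $C\beta r_\ell$. Also $\|\partial_\zeta z_0^k\|\le C$, and
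$$
\partial_\zeta\varphi^k_\beta-\partial_\zeta\varphi^k_0=\phi'(z^k_\beta)\,\partial_\zeta(z^k_\beta-z^k_0)+\big(\phi'(z^k_\beta)-\phi'(z^k_0)\big)\,\partial_\zeta z^k_0 .
$$
The terms $\sigma_2D_{ki}\Phi_{ki}$, $i<k$, also change by at most $C\beta r_\ell$. Hence $|a_{k\cdot}(s,\beta)-a_{k\cdot}(s,0)|\le C\beta r_\ell$, and so $|A_{\ell,k\cdot}|\le Cr_\ell$. Differentiating (4) gives $r_\ell\le C+\frac CL\sum_{j<\ell}|A_{j,k\cdot}|$. The discrete Gronwall inequality bounds row $k$ of $R$ and $A$, and (R) bounds the current entries of $M$.

**Backward stage $k$.** Now put $x_\ell=1+\|g^k_\ell\|+|S_{\ell,k\cdot}|$. In
$$
\psi^k=\phi'(z^k)\Big(\zeta^k+\sum_{i\le k}(\beta S_{ki}-\sigma_2D_{ki}G_{ki})\varphi^i\Big),
$$
the variables $z^k,\varphi^i$ belong to earlier stages, $D_{kk}=0$, and $|G_{ki}|\le Cx_\ell$ for $i<k$. So $\psi^k$, $\partial_\xi\psi^k$ and their first derivatives in $(s,\beta)$ have norm at most $Cx_\ell$. Row $k$ of $b$ is therefore $Cx_\ell$-Lipschitz in $(s,\beta)$.

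Since $b(\cdot,0)$ is odd, (6) and $\Lambda\beta=T$ give $|B_{\ell,k\cdot}|\le Cx_\ell$. Also $N_{\ell,kk}\le Cx_\ell^2$. Equation (4) and its derivative in $w_\ell$ then yield $x_\ell^2\le C+\frac CL\sum_{r>\ell}x_r^2$. Gronwall's inequality completes the induction.

The increment bounds in (a) follow from (4), and the bound on $\Delta^k_\ell$ from (10).

### C.3 Convergence

Let $\mathcal N_{\mathsf t}(Y)$ denote the right sides of (8). By (R) and Lemma 1, on bounded sets it is Lipschitz in $Y$, and Lipschitz in $\mathsf t$ for $\operatorname{dist}$.

Take a balanced configuration with triple $\mathsf t$, and expand in $\beta$ at fixed $Y$:
$$a=a_0+\beta a_1+\beta^2a_2+O(\beta^3),\qquad \Phi=\Phi_0+\beta\Phi_1+O(\beta^2).$$
By Lemma 1, $a_0,a_2,\Phi_1$ are odd in $s$, and $a_1,\Phi_0$ are even. Therefore
$$
\begin{aligned}
\Lambda\pi(a)&=\nu(a_0)+T\mu(a_1)+\beta^2\nu(a_2)+O(\beta^2),\\
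T\pi(\Phi)&=T\mu(\Phi_0)+\beta^2\nu(\Phi_1)+O(\beta^2).
\end{aligned}
$$
The same holds for $b$ and $\Psi$. By (6) and $\beta^2\le\Gamma/L$, the coefficients (5) are within $C/L$ of $\mathcal N_{\mathsf t}(Y_\ell)$.

Call $(f,Y,\mathcal A)$ a *$\delta$-solution* for $\mathsf t$ if its matrices have the required triangular or positive semidefinite form, $D_{ki}=c_{ki}\mathcal L'(f^i,y^i)$, and for all $t$,
$$|(f,H_t,G_t,R_t,S_t)-\mathcal S_t(D,\mathcal A)|\le\delta,\qquad|\mathcal A_t-\mathcal N_{\mathsf t}(Y_t)|\le\delta .$$
By Lemma 4(ii) and the expansion, a balanced configuration with triple $\mathsf t'$ is a bounded $\delta$-solution for $\mathsf t$, with $\delta=C(1/L+\operatorname{dist}(\mathsf t,\mathsf t'))$.

Two bounded $\delta$-solutions differ by at most $C\delta$. To see this, suppose it holds for all earlier stages, and let $E(t)$ be the difference in the current entries of $Y_t$. The current coefficients differ by at most $C(\delta+E(t))$. Lemma 4(i) gives $E(t)\le C\delta+C\int_0^tE$ in a forward stage, and the same with $\int_t^1$ in a backward stage. Gronwall's inequality gives $E\le C\delta$. The bound passes to the current coefficients, to $f^k$ and to the next row of $D$.

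This proves (b). In (c), it shows that the depth-$L$ solutions are uniformly Cauchy. Their limit is a $0$-solution by continuity of $\mathcal S$ and $\mathcal N_{\mathsf t}$. The same comparison gives the rate and, with $\delta=0$, uniqueness. ∎

## D The First Update: Proofs of Proposition 2 and Theorem 2

We first compute one step for an arbitrary configuration. At step $0$,
$$b_{00}=\beta S_{00}\,\mathbb E(\phi\phi')'(\xi^0),\qquad S_{\ell,00}=\tfrac1L\textstyle\sum_{r>\ell}B_{r,00}.$$
Backward induction shows that both vanish. Hence $g^0_\ell=v+\sum_{r>\ell}\tilde w^0_r$ is independent of $\hat h$ and $w$, and $f^0=0$. The step-$0$ variances satisfy
$$\|h^0_\ell\|^2=\|h^0_{\ell-1}\|^2+\beta^2\mathbb E\phi(\xi^0)^2,\qquad \|g^0_{\ell-1}\|^2=\big(1+\beta^2\mathbb E\phi'(\xi^0)^2\big)\|g^0_\ell\|^2. \tag{15}$$

Put $y=-D_{10}$, which is the label for SGD on the squared loss. Abbreviate $R_\ell=R_{\ell,10}$ and $H_\ell=H_{\ell,10}$. For $r<\ell$, both $\partial g^0_r/\partial\tilde w^0_\ell$ and $\mathbb E[vg^0_r]$ equal $1$. So (4) gives $R_\ell=\mathbb E[vh^1_{\ell-1}]$ and
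$$
\begin{aligned}
R_1&=\eta yX_{10}, & R_{\ell+1}&=R_\ell+\beta\,\pi(a_{10}),\\
H_1&=X_{10}, & H_{\ell+1}&=H_\ell+\beta^2\pi\big(\mathbb E\,\phi(\xi^0)\phi(z^1)\big),
\end{aligned} \tag{16}
$$
with $f^1=R_{L+1}+\eta yH_{L+1}$. Writing $P=\beta R_\ell+y\sigma_1H_\ell$, we have
$$
z^1=\xi^1+P\phi'(\xi^0)\zeta^0,\qquad a_{10}=P\,\mathbb E\,\phi'(\xi^0)\phi'(z^1)+y\sigma_2\,\mathbb E\,\phi(\xi^0)\phi(z^1). \tag{17}
$$

*Proof of Proposition 2.* Since $\phi,\phi'>0$, induction in (16) gives $R_\ell\ge0$ and $H_\ell\ge1$. Thus $P\ge ys$, and $\xi^0,\xi^1$ are positively correlated. The event $\{\xi^0,\xi^1,\zeta^0>0\}$ has probability at least $1/8$. On it $z^1>0$, so $\phi'(\xi^0)\phi'(z^1)\ge1/4$. Hence $a_{10}\ge ys/32$, and summing (16) proves the claim. ∎

*Proof of Theorem 2.* The mirrored rule has $\Lambda W_1(\pi,\check\pi)=2\gamma\Lambda\epsilon\le2\gamma(\kappa+1)$, so it is balanced. For even $F$ we have $\pi(F)=F(\gamma)$, and for odd $F$ we have $\Lambda\pi(F)=\Lambda\epsilon F(\gamma)$. Its triple is therefore within $1/L$ of the one in (a), and Theorem 1 proves (a).

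In (c), the triple is within $L\beta^2+1/L$ of the CompleteP triple. Since $1/L\le L\beta^2$, Theorem 1(b) gives the claim.

For (b), Theorem 1(a) bounds $\|z^k\|$. As $\phi$ is continuous and positive, $M_{\ell,kk}\ge c_1>0$. With $u=|\ell-r|/L$, equation (4) gives $\|h^k_\ell-h^k_r\|\ge\sqrt{c_1u}-Cu$, which proves the lower bound for small $u$. Finally, (10) reads
$$\Delta^1_\ell=\pi(\sigma_1^2)\,D_{10}^2\,H_\ell^2\,\|g^0_\ell\|^2\,\mathbb E\phi'(\xi^0)^2 .$$
Here $\pi(\sigma_1^2)\ge\gamma^2$ and $\|g_\ell^0\|\ge1$, and $H_\ell\ge X_{10}$ by (16). The variance of $\xi^0$ lies in $[X_{00},C]$ and $\phi'\not\equiv0$, so the last factor is also bounded below. ∎

## E Necessity of Ascent: Proof of Theorem 3

Let $\omega_L=\frac12(\pi_L-\check\pi_L)$. Assume stability. Suppose that, along a subsequence, there are numbers $m_L\ge\|\omega_L\|_{TV}$ with $\Lambda m_L\to\infty$ and $\omega_L/m_L\to\omega$ weakly. We claim that
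$$\int s\,\Theta_0(cs)\,\omega(ds)=0\qquad\text{for all }c\in\mathbb R. \tag{18}$$

Use the squared loss with label $y\ne0$ and inputs with $X_{00}=X_{10}=1$. Any $X_{11}\ge1$ is possible because $d\ge2$. By (15), along a further subsequence $\|g_0^0\|\to\bar g\in[1,\infty)$, and $\bar g$ does not depend on $y$ or $X_{11}$. In the first block, the limiting law has
$$\xi^1=\xi^0+\sqrt rZ,\qquad r=X_{11}-1+\eta^2y^2\bar g^2 .$$
There, by (17), $a_{10}(s,0)$ tends to $F(s)=ys\,\Theta_r(\bar gys)$.

Suppose $\omega(F)\ne0$. We have $|R_\ell-R_1|\le\|h^1_{\ell-1}-h^1_0\|$. By stability and (15), for small $\delta$ and large $L$, all entries of $Y_\ell$ occurring in (17) are as close as we wish to their first-block limits throughout $\ell\le\delta L$. Since $a_{10}(\cdot,0)$ is odd, (R) gives
$$\Lambda\pi_L\big(a_{10}(\cdot,\beta)\big)=\Lambda\,\omega_L\big(a_{10}(\cdot,0)\big)+O(T).$$
For such $\delta$, $L$ and $\ell$, this has the sign of $\omega(F)$ and modulus at least $\frac12\Lambda m_L|\omega(F)|$. Summing (16) gives $|R_{\lfloor\delta L\rfloor}-R_1|\to\infty$, which contradicts stability.

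Hence $\int s\,\Theta_r(\bar gys)\,\omega(ds)=0$ for every $r\ge\eta^2y^2\bar g^2$. Writing out the density of $\sqrt rZ$ shows that this integral is holomorphic in $\operatorname{Re}r>0$. It therefore vanishes for all $r>0$, and at $r=0$ by continuity. Varying $y$ proves (18), including $c=0$ by continuity.

**Nonconstant $\Theta_0$ forces $\omega=0$.** The function $\tilde\Theta=\Theta_0-\Theta_0(0)$ is even and smooth. It is $O(c^2)$ at zero and $O(|c|)$ at infinity. As $\omega$ is odd, (18) gives $\int_{(0,\Gamma]}s\,\tilde\Theta(cs)\,\omega(ds)=0$. Multiply by $c^{-u-1}$ and integrate over $c>0$. For $1<\operatorname{Re}u<2$, Fubini's theorem gives
$$\Big(\int_0^\infty\tilde\Theta(c)\,c^{-u-1}dc\Big)\Big(\int_{(0,\Gamma]}s^{1+u}\,\omega(ds)\Big)=0 .$$
Both factors are holomorphic on the strip. By uniqueness of the Mellin transform, the first is not identically zero. So the second vanishes identically, and uniqueness again gives $\omega=0$ on $(0,\Gamma]$. By oddness, $\omega=0$.

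**Parts (a) and (b).** Let $\mu$ be a limit point of $\pi_L$. Take $m_L=1$, so that $\omega=\frac12(\mu-\check\mu)$. Since $\Theta_0(0)>0$, equation (18) at $c=0$ gives $\int s\,d\mu=0$. For nonnegative speeds this means $\mu=\delta_0$. In (b), $\omega=0$ says that $\mu$ is symmetric. For the converse, approximate a symmetric law by symmetric finite laws with rational weights and apply Theorem 1(a).

**Part (c).** On a fixed finite support, $W_1(\pi_L,\check\pi_L)$ is comparable to $\|\omega_L\|_{TV}$. The stated condition thus implies balance, and hence stability. If it fails, take $m_L=\|\omega_L\|_{TV}$. Along a subsequence, $\Lambda m_L\to\infty$ and $\omega_L/m_L$ converges to a measure of norm one. Stability would force this measure to vanish.

**Examples.** For $\tanh$, $\Theta_0(c)\to0<\Theta_0(0)$ as $c\to\infty$. For softplus with $\lambda>0$, $\Theta_0(c)\to\infty$. For softplus with $\lambda=0$, $\Theta_0(c)\to\frac14<\mathbb E\phi'(\xi)^2=\Theta_0(0)$. ∎

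## F Response Terms in One-Layer Blocks

Consider the one-layer model of Yao et al. with $\phi=\mathrm{id}$ and $\tau=T/L$. Take one step with rate $n\eta$ on the sample of Proposition 2. Lemma 2 gives
$$h^1_\ell=h^1_{\ell-1}+w^1_\ell+\tau\big(R_\ell+\eta y(1+\tau)^{\ell-1}\big)g^0_\ell ,$$
where $R_\ell=\partial h^1_{\ell-1}/\partial\tilde w^0_\ell=\mathbb E[vh^1_{\ell-1}]$ and $R_1=\eta y$. The response has order one, because $\tilde w_\ell^0$ affects the update of every earlier layer. Solving $R_{\ell+1}=(1+\tau)R_\ell+\tau\eta y(1+\tau)^{\ell-1}$ gives
$$f^1=R_{L+1}+\eta y(1+\tau)^L\ \longrightarrow\ \eta y\,(2+T)\,e^T .$$
With independent backward weights the term $\tau R_\ell g_\ell^0$ is absent, and the limit is $2\eta ye^T$, which is also the NFD value. The covariances entering $f^1$ are nondegenerate for $\eta>0$. Thus infinite depth does not restore gradient independence, contrary to their Theorem 1 and Corollary 1. This agrees with Yang et al. (2024) and Bordelon et al. (2024a), whose limits retain response terms.

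## G Related Work

**Depth scalings.** Yang et al. (2024) identified the obstruction for multi-layer blocks. Bordelon et al. (2024b) derived mean-field equations with responses for several branch scalings by physics methods. Dey et al. (2025) and Chizat (2025) singled out the $1/L$ scaling for standard shapes, and Chaintron et al. (2026a,b) proved joint limit theorems there. These classifications use positive rates, so Theorem 2 is consistent with them. Lemma 3(ii) is the standard Gaussian adjoint bound, also used by Chaintron et al. (2026b). The $\sqrt L$ rate, the frozen-weight diagnostic and the induction over training passes are taken from Yao et al. (2025).

**Changing the shape.** A different regime appears when the total number of hidden neurons is comparable to the stream width (Chizat, 2025; Jiang et al., 2026). Zhou & Bordelon (2026) use it to combine feature diversity with internal learning, and theirs is the closest result in aim. Our construction keeps blocks as wide as the stream and keeps the initialization independent.

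**Cancellation by signs.** Pairing neurons with opposite output weights is a familiar way to cancel the initial output (Chizat et al., 2019). The closest idea to ours is due to Bai & Lee (2020), who put random signs on weight displacements to suppress the linear term of a shallow network. Shugart & Altschuler (2025) use negative step sizes in min–max problems. Here the signs are fixed, act on the learning rates, and cancel the divergent part of the fully nonlinear update at every step.
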